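\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}

\title{Gaussian fields on the symmetric group and beyond:\\ a sharp threshold for prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observations are needed to predict a Gaussian field indexed by the symmetric group $S_N$. The answer comes from a general inequality: for the Gaussian kernel and any compactly supported input distribution on $\R^m$, the logarithms of the eigenvalues seen from a typical point are concentrated. On a homogeneous space, the Kriging error therefore falls from the full variance to zero at $\log n=H+O(\sqrt{H\log m}+1)$, where $H$ is the entropy of the spectrum. No design succeeds below this threshold, and random designs succeed above it. We compute $H$ asymptotically for the Kendall, Hamming and footrule fields on $S_N$, deduce limiting learning curves for completely monotone kernels, and treat partial rankings.
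\end{abstract}

\section{Introduction}

The outcome of an experiment often depends on the order in which $N$ tasks are performed. Only a small part of the $N!$ orders can be tried, and the other outcomes have to be predicted. Bachoc, Broto, Gamboa and Loubes \cite{BBGL} model the outcome as a Gaussian field on $S_N$ with covariance $e^{-\theta d}$, where $d$ is the Kendall, Hamming or footrule distance. The first choice gives the Mallows kernel of \cite{JV,MRWJR}. Under two conditions on the design, they prove that Kriging with estimated parameters is asymptotically equivalent to Kriging with the true ones. This leaves open a prior question. How many observations does Kriging need in order to be accurate, and does a good design help?

Classical bounds express the Kriging error through the eigenvalues of the covariance operator \cite{MW,OV}, so the difficulty lies in the spectrum. The spectrum is understood asymptotically in fixed dimension \cite{Widom}. It is also understood on high-dimensional spheres and cubes, where, for polynomial sample sizes, the learning curve is a staircase with one step for each degree \cite{GMMM,MMM}. On $S_N$, Mania et al.\ \cite{MRWJR} analyse the Fourier transform of the linear Kendall kernel and show that the Mallows kernel has full rank. The Mallows and footrule kernels are not bi-invariant, and we know of no formula for their eigenvalues. In place of such a formula we use the entropy $H$ of the eigenvalues. This quantity is studied in \cite{Bach}, and $e^H$ is used as a measure of diversity under the name of Vendi score \cite{FD}.

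We have three goals. First, we prove a concentration inequality for the spectrum of the Gaussian kernel on $\R^m$. It needs no density, independence or symmetry of the input distribution, and it is optimal up to a constant. Second, we deduce that prediction is an all-or-nothing phenomenon when $H\gg\log m$. Each point has its own critical sample size. On a homogeneous space, or under a Poincar\'e inequality, there is a single critical size $e^H$, common to random and optimal designs. Third, we locate the threshold on $S_N$. It turns out to be the same, to first order, for the Kendall and footrule fields. At $\theta=b/N$, its logarithm is asymptotic to $N$ times the spectral entropy of the Ornstein--Uhlenbeck kernel $e^{-b|u-v|}$ on $[0,1]$.

The strategy of deriving an abrupt transition from a bound on the variance of the information content is borrowed from the work of Salez on cutoff for Markov chains \cite{Salez}. For log-concave densities, this variance is at most the dimension \cite{FMW}. Our inequality is an analogue for operators, and its proof uses the Fock space of the Gaussian kernel and the strong subadditivity of entropy \cite{LR}. The location of the threshold relies on the asymptotic character theory of Vershik and Kerov \cite{VK}.

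Section \ref{s:model} presents the model and the spectral inequality. Section \ref{s:pred} gives the threshold and its location on $S_N$. Section \ref{s:partial} deals with partial rankings, and Section \ref{s:conclu} concludes. All proofs are in the appendix.

\section{Covariance model and spectral entropy}\label{s:model}

For $\sigma,\pi\in S_N$, the Kendall distance $d_\tau(\sigma,\pi)$ is the number of pairs that $\sigma$ and $\pi$ order differently. The Hamming and footrule distances are
\[
d_H(\sigma,\pi)=\sum_i\one_{\sigma(i)\ne\pi(i)},\qquad d_S(\sigma,\pi)=\sum_i|\sigma(i)-\pi(i)|.
\]
All three are right-invariant, and each can be written as
\begin{equation}\label{eq:embed}
d(\sigma,\pi)=|\Phi(\sigma)-\Phi(\pi)|^2,\qquad \Phi:S_N\to[0,1]^m,\quad m\le N^2.
\end{equation}
Indeed, take respectively $\Phi(\sigma)=(\one_{\sigma(i)<\sigma(j)})_{i<j}$, $(2^{-1/2}\one_{\sigma(i)=j})_{i,j}$ and $(\one_{\sigma(i)\le j})_{i,j}$.

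We therefore work in a more general setting. Let $\mu$ be any compactly supported probability measure on $\R^m$ and, for $\theta>0$, let
\[
K_\theta(x,y)=\exp(-\theta|x-y|^2).
\]
The integral operator $\rho_\theta$ with kernel $K_\theta$ on $L^2(\mu)$ has trace one. It is positive and injective, because the Gaussian function has a positive Fourier transform. Let $(e_i)$ be an orthonormal basis of real eigenfunctions, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Writing $\Ent(\rho)=-\Tr\rho\log\rho$, we define the \emph{spectral entropy}
\[
H(\theta)=\Ent(\rho_\theta)=-\sum_i\lambda_i\log\lambda_i,\qquad H(0)=0.
\]

\begin{prop}\label{p:entropy}
The function $H$ is finite and nondecreasing. For every $h>0$, the sequence $(H(jh))_{j\ge0}$ is concave.
\end{prop}

In particular, $\Delta_\theta:=2\big(H(\theta)-H(\theta/2)\big)$ lies in $[0,H(\theta)]$. This number plays the role of an effective dimension at the scale of the kernel. We set
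\begin{equation}\label{eq:V}
V_\theta:=\min\Big\{m,\ \Delta_\theta\Big(4+3\log_+\frac m{\Delta_\theta}\Big)\Big\}\ \le\ (4+3\log m)H(\theta)+2,
\end{equation}
with $V_\theta=0$ if $\Delta_\theta=0$.

Let $X$ have law $\mu$. Given $X=x$, draw an index $I$ with $\PP(I=i\mid X=x)=\lambda_ie_i(x)^2$, which is the share of the variance at $x$ carried by the $i$-th eigenfunction. Put
\[
L=-\log\lambda_I.
\]
Then $\PP(I=i)=\lambda_i$ and $\E L=H(\theta)$.

We call $\mu$ \emph{homogeneous} if a group of $\mu$-preserving isometries of its support acts transitively on that support. The uniform law on $S_N$ is homogeneous for the three distances. We say that $\mu$ has \emph{Poincar\'e constant} $C_P$ if $\Var_\mu f\le C_P\int|\nabla f|^2d\mu$ for all smooth $f$.

\begin{thrm}\label{t:spec}
For every $m$, $\mu$ and $\theta$,
\begin{equation}\label{eq:main}
\E\,\Var(L\mid X)\le V_\theta .
\end{equation}
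If $\mu$ has Poincar\'e constant $C_P$, then $\Var L\le(1+8\theta C_P)V_\theta$. If $\mu$ is homogeneous, then $\Var L\le V_\theta$ and, whenever $p_r:=\lambda_1+\dots+\lambda_r<1$,
\begin{equation}\label{eq:gap}
\frac{\lambda_r}{\lambda_{r+1}}\le 2+\frac{m}{p_r(1-p_r)}.
\end{equation}
\end{thrm}

\begin{rmk}
These bounds are optimal up to constants. Let $\mu$ be uniform on $\{0,1\}^m$ and $p=(1-e^{-\theta})/2$. Then $\Var L=mp(1-p)\log^2\frac{1-p}p$. For $\theta\le1/2$, both $\Var L$ and $V_\theta$ are of order $m\theta\log^2(1/\theta)$. For $\theta=1/m$ and $r=1$, both sides of \eqref{eq:gap} are of order $m$. Thus the spectral gaps behind the staircases of \cite{GMMM,MMM} have the largest order that a homogeneous space allows.
\end{rmk}

\section{Prediction of Gaussian fields}\label{s:pred}

\subsection{The Kriging error}

Let $Y$ be a centered Gaussian field with unit variance. We observe $y_l=Y(x_l)+\varepsilon_l$ for $l=1,\dots,n$, where the $\varepsilon_l$ are independent $\mathcal N(0,\eta)$ variables and $\eta>0$ is fixed. We consider three errors.
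\begin{itemize}
\item $\Er_n(x)$ is the expected conditional variance of $Y(x)$ given the data, when $x_1,\dots,x_n$ are drawn independently from $\mu$.
\item $\Er_n=\int\Er_n(x)\,d\mu(x)$ is the learning curve.
\item $\Er_n^*$ is the infimum, over all designs $x_1,\dots,x_n$, of the $\mu$-average of the conditional variance given \emph{noiseless} observations.
\end{itemize}
We have $0\le\Er_n^*\le\Er_n\le1$. Conditional variances do not depend on the observed values. Hence $\Er_n^*$ also bounds from below the mean squared error of any predictor under any sequential design.

\subsection{A sharp threshold}

Let $Y$ have covariance $K_\theta$. Put $s(x)=\E(L\mid X=x)$ and $v(x)=\Var(L\mid X=x)$. Thus $s$ has mean $H(\theta)$, and $v$ has mean at most $V_\theta$.

\begin{thrm}\label{t:cut}
Let $t>0$.
\begin{enumerate}
\item For $\mu$-almost every $x$,
\begin{align*}
\log n\le s(x)-2t&\ \Longrightarrow\ \Er_n(x)\ge1-v(x)t^{-2}-\eta^{-1}e^{-t},\\
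\log n\ge s(x)+2t&\ \Longrightarrow\ \Er_n(x)\le v(x)t^{-2}+(1+\eta)e^{-t}.
\end{align*}
\item Let $W=V_\theta$ if $\mu$ is homogeneous, or $W=(1+8\theta C_P)V_\theta$ if $\mu$ has Poincar\'e constant $C_P$. Then
\begin{align*}
\log n\le H(\theta)-2t&\ \Longrightarrow\ \Er_n^*\ge1-Wt^{-2}-e^{-t},\\
\log n\ge H(\theta)+2t&\ \Longrightarrow\ \Er_n\le Wt^{-2}+(1+\eta)e^{-t}.
\end{align*}
\end{enumerate}
\end{thrm}

Suppose that $\mu$ is homogeneous or that $\theta C_P$ is bounded. By \eqref{eq:V}, the width of the transition is then negligible compared with its location as soon as $H/\log(2m)\to\infty$. In other words, either the critical sample size is polynomial in the dimension, or the learning curve is asymptotically a single step on the logarithmic scale.

\subsection{Asymptotic results on the symmetric group}

Now let $\mu$ be uniform on $S_N$, and write $H_N(\theta)$ for the spectral entropy of $e^{-\theta d}$. For $b>0$, let $\alpha_1(b)\ge\alpha_2(b)\ge\dots$ be the eigenvalues of the kernel $e^{-b|u-v|}$ on $L^2[0,1]$. They are classical: $\alpha_i=2b/(b^2+\omega_i^2)$, where $\omega_i>0$ solves $\omega+2\arctan(\omega/b)=i\pi$. Put
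\[
\mathfrak h(b)=-\sum_i\alpha_i(b)\log\alpha_i(b),\qquad \mathfrak h(0)=0.
\]

\begin{thrm}\label{t:SN}
Let $N\to\infty$, with $\theta$ allowed to depend on $N$. For $d=d_\tau$ or $d=d_S$:
\begin{enumerate}
\item[(i)] if $\theta N^2\to\infty$ and $\theta N\to0$, then $H_N(\theta)\sim\frac13\theta N^2\log\frac1{\theta N}$;
\item[(ii)] if $\theta N\to b\in(0,\infty)$, then $H_N(\theta)\sim N\mathfrak h(b)$;
\item[(iii)] if $\theta N\to\infty$ and $\theta$ is bounded, then $H_N(\theta)=N\log(\theta N)+O(N)$;
\item[(iv)] if $\theta$ is fixed, then $H_N(\theta)=\log N!-c_d(\theta)N+o(N)$ for some $c_d(\theta)\in(0,\infty)$.
\end{enumerate}
For $d=d_H$:
\begin{enumerate}
\item[(v)] if $\theta N\to\infty$, then $H_N(\theta)\sim pN\log(N/p)$, where $p=1-e^{-\theta}$.
\end{enumerate}
\end{thrm}

\begin{corol}\label{c:SN}
In each of these cases, $H_N/\log N\to\infty$. If $t_N/\sqrt{H_N\log N}\to\infty$, then
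\[
\log n\le H_N-t_N\ \Longrightarrow\ \Er_n^*\to1,\qquad
\log n\ge H_N+t_N\ \Longrightarrow\ \Er_n\to0 .
\]
In cases (iii) and (iv), it is enough that $t_N/\sqrt{N\log N}\to\infty$.
\end{corol}

\begin{rmk}
In \cite{BBGL}, $\theta$ is fixed. The critical sample is then a fraction $e^{-c_d(\theta)N+o(N)}$ of the group for the Kendall and footrule fields, and it has $(N!)^{1-e^{-\theta}+o(1)}$ points for the Hamming field. Condition 1 of \cite{BBGL} forces $n$ to be polynomial in $N$. Their designs thus identify the covariance parameters, while the error averaged over $S_N$ tends to the full variance.
\end{rmk}

\begin{rmk}
The lower bounds on $\theta$ in (i) and (v) cannot be relaxed. They say that $\theta\bar d\to\infty$, where $\bar d$ is the mean distance. If $\theta\bar d$ stays bounded, then $\lambda_1\ge e^{-\theta\bar d}$ by Jensen's inequality. By Lemma \ref{l:curve}, a single observation then removes a fixed fraction of the variance.
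\end{rmk}

\subsection{Application to other isotropic kernels}

The power exponential, Mat\'ern, Cauchy and Dagum kernels discussed in \cite{BBGL} are completely monotone functions of the distance, and hence mixtures of exponential kernels. The next result gives the whole limiting learning curve of any such mixture.

\begin{thrm}\label{t:mix}
Let $d=d_\tau$ or $d=d_S$, let $\nu$ be a probability measure on $[0,\infty)$, and let $Y$ have covariance $\int e^{-b\,d(\sigma,\pi)/N}\nu(db)$. Suppose that $N^{-1}\log n\to a\in(0,\infty)$ and $\nu(\mathfrak h=a)=0$. Then
\[
\lim\Er_n=\lim\Er_n^*=\nu\big(\{b:\mathfrak h(b)>a\}\big).
\]
\end{thrm}

For example, take the kernel $\exp(-(d/N)^\gamma)$ with $0<\gamma<1$. Then $\nu$ is a one-sided stable law, and the learning curve is its tail function, reparametrized by $\mathfrak h$.

\section{Prediction for partial rankings}\label{s:partial}

A partial ranking $R$ is identified with the set $E_R$ of permutations compatible with it. Let $d_{\rm avg}(R,R')$ be the mean of $d$ over $E_R\times E_{R'}$. The exponential kernel of \cite{BBGL} on partial rankings is $\exp(-\theta d_{\rm partial})$, where
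\[
d_{\rm partial}(R,R')=d_{\rm avg}(R,R')-\tfrac12d_{\rm avg}(R,R)-\tfrac12d_{\rm avg}(R',R').
\]
The asymptotic study of these fields was left open there. Our results on prediction extend to them.

\begin{corol}\label{c:partial}
For each of the three distances and every law $\mu$ on the partial rankings of $N$ items, Theorems \ref{t:spec} and \ref{t:cut} hold with $m\le N^2$. The uniform law on partial rankings with prescribed block sizes, such as top-$k$ lists, is homogeneous. For this law, $H/\log N\to\infty$ whenever the mean correlation between two independent partial rankings decays faster than every power of $N$.
\end{corol}

\section{Conclusion}\label{s:conclu}

The exponential of the spectral entropy is the critical sample size for predicting a Gaussian field with covariance $e^{-\theta d}$ on permutations or on partial rankings of a given shape. The choice of design does not move the threshold beyond the width of the transition. This follows from an inequality valid for every compactly supported input distribution in every dimension. We have not determined the shape of the learning curve inside the transition window, which we expect to be Gaussian on $S_N$. A formula for $c_d(\theta)$ also remains to be found.

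\appendix

\section{Proofs for Sections \ref{s:model} and \ref{s:partial}}

We use the following standard facts on positive operators of trace one \cite{LR,Wehrl}.
\begin{itemize}
\item For concave $f$ with $f(0)=0$, the map $\rho\mapsto\Tr f(\rho)$ is concave, and $\Tr f(\rho)\le\sum_if(\langle v_i,\rho v_i\rangle)$ in any orthonormal basis.
\item Deleting off-diagonal blocks does not decrease $\Ent$.
\item $\Ent(\sum_jp_j\rho_j)\le\sum_jp_j\Ent(\rho_j)-\sum_jp_j\log p_j$.
\item For partial traces on a tensor product, $\Ent(\rho_{123})+\Ent(\rho_2)\le\Ent(\rho_{12})+\Ent(\rho_{23})$. This is strong subadditivity. A trivial middle factor gives subadditivity.
\end{itemize}

We also use the usual feature map of the Gaussian kernel. Put $z=\sqrt{2\theta}\,x$ and, in the symmetric Fock space over $\R^m$, let
\[
\varphi_x=e^{-|z|^2/2}\bigoplus_{l\ge0}\frac{z^{\otimes l}}{\sqrt{l!}},\qquad\text{so that}\qquad\langle\varphi_x,\varphi_y\rangle=K_\theta(x,y).
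\]
The annihilation operators $a_1,\dots,a_m$ satisfy
\begin{equation}\label{eq:ccr}
a_k\varphi_x=z_k\varphi_x,\qquad \|a_k^*\psi\|^2=\|a_k\psi\|^2+\|\psi\|^2,\qquad \partial_{z_k}\varphi_x=(a_k^*-z_k)\varphi_x .
\end{equation}
The operator $\sum_ka_k^*a_k$ equals $l$ on the $l$-th summand. Conjugating by the unitary translation that sends $\varphi_0$ to $\varphi_x$, we obtain
\begin{equation}\label{eq:fockgap}
\|\psi\|^2-\langle\psi,\varphi_x\rangle^2\le\sum_k\|(a_k-z_k)\psi\|^2 .
\end{equation}
Let $Jf=\int f(x)\varphi_x\,d\mu(x)$, so that $J^*J=\rho_\theta$. The vectors $\psi_i=\lambda_i^{-1/2}Je_i$ are orthonormal eigenvectors of $JJ^*=\int\varphi_x\varphi_x^*\,d\mu$. They lie in the domains of $a_k$ and $a_k^*$, because $\mu$ has compact support. We have $\langle\psi_i,\varphi_x\rangle=\sqrt{\lambda_i}\,e_i(x)$. The sum $\sum_i\lambda_ie_i(x)^2$ is thus at most one, and its mean is one. Hence $\varphi_x=\sum_i\sqrt{\lambda_i}\,e_i(x)\psi_i$ for $\mu$-almost every $x$.

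\medskip
\noindent{\bf Proof of Proposition \ref{p:entropy}}
\begin{proof}
The traces of $JJ^*$ on the summands of the Fock space form a mixture of Poisson laws with bounded means, and the $l$-th summand has dimension at most $m^l$. Deleting the off-diagonal blocks shows that $H(\theta)<\infty$.

Let $G$ be a standard Gaussian vector, and let $U$ be the multiplication by $\exp(\mathrm i\sqrt{2h}\langle G,x\rangle)$. Comparing kernels, we get
\begin{equation}\label{eq:deph}
\rho_{\theta+h}=\E\,[U\rho_\theta U^*].
\end{equation}
So $\Tr f(\rho_\theta)$ is nondecreasing in $\theta$ for every nonnegative concave $f$ with $f(0)=0$. In particular, $H$ is nondecreasing.

Finally, let $\varphi$ be the feature map for the parameter $h$. The operator $\int(\varphi_x\varphi_x^*)^{\otimes j}d\mu$ has entropy $H(jh)$, and its partial traces are of the same form. Strong subadditivity gives $H((j+1)h)+H((j-1)h)\le2H(jh)$.
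\end{proof}

\noindent{\bf Proof of Theorem \ref{t:spec}}
\begin{proof}
Let $Z^k$ be the multiplication by $z_k$ on $L^2(\mu)$, with matrix $Z^k_{ij}=\langle e_i,Z^ke_j\rangle$. Set
\[
c_{ij}=\sum_k(Z^k_{ij})^2,\qquad w_{ij}=c_{ij}\lambda_i,\qquad u_{ij}=\log(\lambda_i/\lambda_j).
\]
The matrix $c$ is symmetric with bounded row sums. Therefore
\begin{equation}\label{eq:minus}
\sum_{i,j}w_{ij}e^{-u_{ij}}=\sum_{i,j}w_{ij}<\infty.
\end{equation}
From $a_kJ=JZ^k$ we get
\begin{equation}\label{eq:a}
a_k\psi_j=\sum_iZ^k_{ij}\sqrt{\lambda_i/\lambda_j}\;\psi_i .
\end{equation}

\underline{Step 1:} We bound variances by a quadratic form. Let $(F_i)$ be a finitely supported sequence, and put
\[
F=\sum_iF_i\psi_i\psi_i^*,\qquad Q(F)=\sum_{i,j}w_{ij}(F_i-F_j)^2 .
\]
By \eqref{eq:a}, the coordinate of $(a_k-z_k)F\varphi_x$ along $\psi_i$, as a function of $x$ in $L^2(\mu)$, is $\sqrt{\lambda_i}\sum_jZ^k_{ij}(F_j-F_i)e_j(x)$. Hence
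\[
\int\sum_k\|(a_k-z_k)F\varphi_x\|^2d\mu(x)=Q(F).
\]
Since $\Var(F_I\mid X=x)=\|F\varphi_x\|^2-\langle F\varphi_x,\varphi_x\rangle^2$, inequality \eqref{eq:fockgap} gives
\begin{equation}\label{eq:poinc}
\E\Var(F_I\mid X)\le Q(F).
\end{equation}
Moreover, $\E(F_I\mid X=x)=\langle\varphi_x,F\varphi_x\rangle$ is smooth on $\R^m$. By \eqref{eq:ccr}, its derivative in $x_k$ is $2\sqrt{2\theta}\,\langle\varphi_x,(a_k-z_k)F\varphi_x\rangle$. Under a Poincar\'e inequality, it follows that
\begin{equation}\label{eq:poinc2}
\Var\big(\E(F_I\mid X)\big)\le8\theta C_P\,Q(F).
\end{equation}

\underline{Step 2:} We bound the exponential moment of $u$ by the dimension. Bessel's inequality, \eqref{eq:a} and \eqref{eq:ccr} give
\[
\sum_jc_{ij}\frac{\lambda_i}{\lambda_j}=\sum_{k,j}\langle a_k^*\psi_i,\psi_j\rangle^2\le m+\sum_k\|a_k\psi_i\|^2=m+\sum_jc_{ij}\frac{\lambda_j}{\lambda_i}.
\]
Multiplying by $\lambda_i$ and summing over $i$, we obtain
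\begin{equation}\label{eq:plus}
\sum_{i,j}w_{ij}e^{u_{ij}}\le m+\sum_{i,j}w_{ij}.
\end{equation}

\underline{Step 3:} We bound the first moment of $u$ by $\Delta_\theta$. By \eqref{eq:minus} and \eqref{eq:plus}, the series
\[
\delta:=\sum_{i,j}w_{ij}u_{ij}=\frac12\sum_{i,j}c_{ij}(\lambda_i-\lambda_j)\log\frac{\lambda_i}{\lambda_j}
\]
converges absolutely, and $\delta\ge0$. Formally $\delta=\theta H'(\theta)$, which is a form of the quantum de Bruijn identity \cite{KS}. We prove the inequality $\delta\le\Delta_\theta$ by truncation.

Fix $T>0$ and put $F^T_i=\min(-\log\lambda_i-T,0)$. This sequence is finitely supported. Let $f$ be the concave function with $f(0)=0$ and $f'(\lambda)=\min(-\log\lambda,T)-1$. The function $-\lambda\log\lambda-f(\lambda)$ is nonnegative and concave. For $0<h<\theta$, we thus have
\begin{align*}
H(\theta)-H(\theta-h)&\ge\Tr f(\rho_\theta)-\Tr f(\rho_{\theta-h})\\
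&\ge\sum_i\big[f(\lambda_i)-f(\langle e_i,\rho_{\theta-h}e_i\rangle)\big]\ \ge\ \sum_iF^T_i\,\langle e_i,(\rho_\theta-\rho_{\theta-h})e_i\rangle .
\end{align*}
The first inequality comes from \eqref{eq:deph}. The last one uses the concavity of $f$, the identity $f'(\lambda_i)=F^T_i+T-1$, and the equality of the two traces.

Take $h=\theta/l$ with $l$ even. By Proposition \ref{p:entropy}, the left side is at most $\Delta_\theta/l$. Comparing kernels gives $\theta\,\partial_\theta\rho_\theta=-\frac12\sum_k[Z^k,[Z^k,\rho_\theta]]$, and the $i$-th diagonal entry of this operator is $\sum_jc_{ij}(\lambda_j-\lambda_i)$. Multiplying by $l$ and letting $l\to\infty$, we find
\[
\Delta_\theta\ge\frac12\sum_{i,j}c_{ij}(\lambda_j-\lambda_i)(F^T_i-F^T_j).
\]
The terms are nonnegative and nondecreasing in $T$. Letting $T\to\infty$ yields $\delta\le\Delta_\theta$.

\underline{Step 4:} We conclude. Let $g(u)=e^u-1-u\ge0$. By \eqref{eq:minus} and \eqref{eq:plus},
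\begin{equation}\label{eq:g}
\sum w_{ij}\,g(-u_{ij})=\delta,\qquad\sum w_{ij}\,g(u_{ij})\le m-\delta .
\end{equation}
Since $u^2\le g(u)+g(-u)$, we get $\sum w_{ij}u_{ij}^2\le m$. Next, we have
\[
g(-u)\ge\frac{u^2}{2+u_+},\qquad g(u)=u^2\int_0^1(1-t)e^{tu}dt\ge\frac{u^2}2e^{u/3}.
\]
For $u\ge0$, the first inequality is equivalent to $(2+u)e^{-u}\ge2-u$, and for $u<0$ it is clear. The second is Jensen's inequality. Separating the cases $u\le M$ and $u>M$, we obtain for every $M\ge0$
\[
\sum w_{ij}u_{ij}^2\le(2+M)\Delta_\theta+2me^{-M/3}.
\]
Choose $M=3\log_+(m/\Delta_\theta)$, or let $M\to\infty$ if $\Delta_\theta=0$. Then $\sum w_{ij}u_{ij}^2\le V_\theta$.

Since $|F^T_i-F^T_j|\le|u_{ij}|$, we have $Q(F^T)\le V_\theta$. Also $F^T_I+T=\min(L,T)$. Letting $T\to\infty$ in \eqref{eq:poinc} proves \eqref{eq:main}. Adding \eqref{eq:poinc2} before taking the limit proves the bound under a Poincar\'e inequality.

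If $\mu$ is homogeneous, the sum of $e_i(x)^2$ over an eigenspace does not depend on $x$. So $L$ is independent of $X$, and $\Var L\le V_\theta$. For \eqref{eq:gap}, we may assume that $q:=\lambda_r/\lambda_{r+1}>2$. Take $F_i=\one_{i\le r}$, so that $F_I$ is a function of $L$. If $F_i\ne F_j$, then $g(u_{ij})+g(-u_{ij})\ge q-2$. Hence \eqref{eq:poinc} and \eqref{eq:g} give $p_r(1-p_r)\le m/(q-2)$.
\end{proof}

\noindent{\bf Proof of Corollary \ref{c:partial}}
\begin{proof}
Let $\bar\Phi(R)$ be the mean of $\Phi$ over $E_R$. Expanding \eqref{eq:embed} gives $d_{\rm partial}(R,R')=|\bar\Phi(R)-\bar\Phi(R')|^2$, so the theorems apply to the image of $\mu$ under $\bar\Phi$. Relabelling the items preserves $d_{\rm partial}$ and acts transitively on the partial rankings with given block sizes. In that case the kernel is positive with constant row averages, so $\lambda_1$ is the mean correlation. We conclude with $H\ge-\log\lambda_1$.
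\end{proof}

\section{Proofs for Section \ref{s:pred}}

\subsection{Lemmas}

The first lemma collects bounds of a classical type \cite{MW,OV}. It holds for any continuous covariance with unit variance, where $\varphi$ is any feature map and $J$, $\psi_i$, $I$ are defined as before from the positive eigenvalues.

\begin{lm}\label{l:curve}
We have $\Er_n^*\ge\sum_{i>n}\lambda_i$ and, for $\mu$-almost every $x$,
\[
\E\Big(\frac{\eta}{\eta+n\lambda_I}\,\Big|\,X=x\Big)\le\Er_n(x)\le\E\Big(\frac{1+\eta}{1+\eta+n\lambda_I}\,\Big|\,X=x\Big).
\]
\end{lm}

\begin{proof}
Without noise, the conditional variance at $x$ is $\|(1-P)\varphi_x\|^2$, where $P$ projects onto the span of the $\varphi_{x_l}$. Its average is $\Tr(1-P)JJ^*\ge\sum_{i>n}\lambda_i$.

With noise, the conditional variance is $\langle\varphi_x,(1+\eta^{-1}\sum_l\varphi_{x_l}\varphi_{x_l}^*)^{-1}\varphi_x\rangle$. The map $A\mapsto\langle\varphi_x,A^{-1}\varphi_x\rangle$ is convex, so Jensen's inequality gives the lower bound.

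For $f\in L^2(\mu)$, the predictor $n^{-1}\sum_lf(x_l)y_l$ has mean squared error at most $\|\varphi_x-Jf\|^2+\epsilon\|f\|^2$, where $\epsilon=(1+\eta)/n$. The choice $f=\sum_i\frac{\lambda_i}{\lambda_i+\epsilon}e_i(x)e_i$ gives the upper bound.
\end{proof}

The next two lemmas concern $d=d_\tau$ and $d=d_S$. We write $b=\theta N$ and $|g|=d(g,\mathrm{id})$. The letter $C$ denotes absolute constants.

\begin{lm}\label{l:up}
If $b\le1/2$, then $H_N(\theta)\le N(\frac b3\log\frac1b+Cb)$. If $b\ge1$, then $H_N(\theta)\le N(\log b+C)$. If $b\to b_0\in(0,\infty)$, then $\limsup H_N(\theta)/N\le\mathfrak h(b_0)$.
\end{lm}

\begin{proof}
We first show that $H_N(\theta)\le N\Ent(\gamma)$, where $\gamma$ is the operator on $L^2[0,1]$ with kernel
\[
\gamma(u,v)=\begin{cases}\big(1-(1-e^{-\theta})|u-v|\big)^{N-1}&\text{for }d_\tau,\\ \exp\big(-\theta\,|\lceil Nu\rceil-\lceil Nv\rceil|\big)&\text{for }d_S.\end{cases}
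\]
For $d_\tau$, generate $\sigma$ as the ranks of $N$ independent uniform variables. This realizes $\rho_\theta$ on $L^2[0,1]^{\otimes N}$ with the same nonzero spectrum. Moving one variable from $u$ to $v$ creates one discordant pair for each other variable lying between $u$ and $v$. So every one-factor partial trace equals $\gamma$, and subadditivity applies.

For $d_S$, choose vectors with $\langle\xi_j,\xi_k\rangle=e^{-\theta|j-k|}$. Then $\rho_\theta$ has the same nonzero spectrum as $\E_\sigma\bigotimes_i\xi_{\sigma(i)}\xi_{\sigma(i)}^*$. The one-factor partial traces of this operator have the same nonzero spectrum as $\gamma$, and subadditivity applies again.

Let $P_r$ project onto the functions that are constant on each of $r$ equal intervals. Then $\Tr(1-P_r)\gamma$ is the mean of $1-\gamma(u,v)$ for $u,v$ uniform in a common random interval. In both cases this is at most $b/(2r)$, and at most $b/3$ when $r=1$. For $d_S$, this uses that each point $j/N$ separates $u$ from $v$ with probability at most $1/(2r)$. So if the random index $D$ is distributed according to the decreasing eigenvalues of $\gamma$, then
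\[
\PP(D>1)\le b/3,\qquad\PP(D>r)\le b/(2r).
\]

Now $\Ent(\gamma)\le-\E\log q_D$ for any probability vector $q$. For $b\le1/2$, take $q_1=1-b$ and $q_j=b/(j(j-1))$ for $j\ge2$. Since $\E\log D\le Cb$, this gives the first claim. For $b\ge1$, the variable $\lceil D/\lceil b\rceil\rceil$ exceeds $r$ with probability at most $1/(2r)$, so its entropy is bounded. This gives the second claim. If $b\to b_0$, then $\gamma(u,v)\to e^{-b_0|u-v|}$ uniformly, so each eigenvalue converges. The $j$-th eigenvalue is $O(j^{-2})$ uniformly, by the tail bound. Dominated convergence gives $\Ent(\gamma)\to\mathfrak h(b_0)$.
\end{proof}

For a partition $\kappa$ of $N$, let $\chi_\kappa$ be the irreducible character of $S_N$ and $\dim\kappa$ its degree.

\begin{lm}\label{l:low}
There is a random partition $\kappa$ of $N$ such that $H_N(\theta)\ge\E\log\dim\kappa$ and, for every $g\in S_N$ and uniform $\sigma$,
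\[
\E\,\frac{\chi_\kappa(g)}{\dim\kappa}=\E_\sigma\,e^{-\theta|\sigma g\sigma^{-1}|}.
\]
Moreover, if $g$ moves $s$ points, then $|g|=\sum_j|g(j)-j|+O(s^2)$.
\end{lm}

\begin{proof}
By right-invariance, $\rho_\theta$ commutes with the operators $R_gf(\sigma)=f(\sigma g)$. By Schur's lemma, it acts on the isotypic component of type $\kappa$ as $\mathrm{Id}_{\dim\kappa}\otimes B_\kappa$. Give $\kappa$ the probability $\dim\kappa\,\Tr B_\kappa$. Each eigenvalue of $B_\kappa$ is at most $1/\dim\kappa$, which proves the inequality. Both sides of the identity equal $\Tr(R_g\rho_\theta)$.

The last claim is exact for $d_S$. For $d_\tau$, a moved point $j$ forms an inversion with precisely those fixed points that lie between $j$ and $g(j)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:cut}}

\begin{proof}
If $\log n\le s(x)-2t$ and $L\ge s(x)-t$, then $n\lambda_I\le e^{-t}$. If $\log n\ge s(x)+2t$ and $L\le s(x)+t$, then $n\lambda_I\ge e^t$. Lemma \ref{l:curve} and Chebyshev's inequality give the first part.

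In the second part, $\Var L\le W$ by Theorem \ref{t:spec}, and the bound on $\Er_n$ follows in the same way. The bound on $\Er_n^*$ follows from
\[
\sum_{i\le n}\lambda_i\le\PP(L<H-t)+ne^{-(H-t)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:SN} and Corollary \ref{c:SN}}

\begin{proof}
The upper bounds in (i)--(iii) are given by Lemma \ref{l:up}. The formulas for characters and dimensions used below are classical, see \cite{Dia}.

\underline{Case (i).} Here $b\to0$ and $bN\to\infty$. The normalized character at a transposition is
\[
r(\kappa)=\frac2{N(N-1)}\sum_{(i,j)\in\kappa}(j-i),
\]
where $(i,j)$ is the box in row $i$ and column $j$. Let $t,t'$ be independent uniform transpositions. The mean of $R_t$ acts on the component of type $\kappa$ as the scalar $r(\kappa)$. With the random partition of Lemma \ref{l:low}, this gives
\[
\E r=\E e^{-\theta|t|}=1-\tfrac23b\,(1+o(1)),\qquad\E r^2=\E e^{-\theta|tt'|}.
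\]
The difference $|t|+|t'|-|tt'|$ is $O(1)$ when $t$ and $t'$ are disjoint. Otherwise it is $O(N)$, and this happens with probability $O(1/N)$. Hence $\Var r=O(\theta)=o(b^2)$, and $(1-r)/b\to2/3$ in probability.

Let $k=N-\kappa_1$. The sum defining $r$ is at most $N(\kappa_1-1)/2$, so $k\le N(1-r)$ and $k/N\to0$ in probability. That sum also equals $\binom{N-k}2+O(k^2)$, so $1-r=\frac{2k}N(1+O(k/N))$. Therefore $k/(bN)\to1/3$ in probability.

For $k\le N/2$ we have $\dim\kappa\ge\binom{N-k}k$. Indeed, to build a standard tableau, put $1,\dots,k$ at the start of the first row, and choose freely which $k$ of the other entries go below that row. So, with probability tending to one,
\[
\log\dim\kappa\ge k\log\frac{N-k}k=(1+o(1))\frac{bN}3\log\frac1b .
\]
Since $\log\dim\kappa\ge0$, Lemma \ref{l:low} gives the lower bound.

\underline{Case (ii).} We use the following result \cite{VK,BO}. Let $\Omega$ be the set of pairs $(\alpha,\beta)$ of nonincreasing nonnegative sequences with total sum at most one. It is compact in the product topology. The functions
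\[
p_k(\alpha,\beta)=\sum_i\alpha_i^k+(-1)^{k-1}\sum_i\beta_i^k,\qquad k\ge2,
\]
are continuous and separate the points of $\Omega$. To $\kappa$, with conjugate $\kappa'$, associate the point $\omega(\kappa)\in\Omega$ with coordinates $(\kappa_i-i+\frac12)_+/N$ and $(\kappa'_i-i+\frac12)_+/N$. If the nontrivial cycles of $g$ have fixed lengths $k_1,\dots,k_s$, then, uniformly in $\kappa$,
\[
\chi_\kappa(g)/\dim\kappa=\prod_lp_{k_l}(\omega(\kappa))+o(1).
\]

Divided by $N$, the points moved by $\sigma g\sigma^{-1}$ converge in law to independent uniform variables on $[0,1]$. By Lemma \ref{l:low}, and with cyclic indices,
\[
\E\prod_lp_{k_l}(\omega(\kappa))\longrightarrow\prod_l\int_{[0,1]^{k_l}}e^{-b\sum_j|u_{j+1}-u_j|}\,du=\prod_l\sum_i\alpha_i(b)^{k_l}.
\]
Taking one and then two cycles of length $k$ shows that $p_k(\omega(\kappa))\to p_k(\alpha(b),0)$ in probability. By compactness, $\kappa_i/N\to\alpha_i(b)$ in probability for each $i$.

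Fix $s$, and let $\bar\kappa$ consist of the first $s$ rows of $\kappa$. The hook length formula gives
\[
\dim\kappa\ge\dim\bar\kappa\ge(N+s)^{-s^2}\,\frac{(\kappa_1+\dots+\kappa_s)!}{\kappa_1!\cdots\kappa_s!}.
\]
By Stirling's formula and Lemma \ref{l:low},
\[
\liminf\frac{H_N}N\ge\sum_{i\le s}\alpha_i\log\frac{\alpha_1+\dots+\alpha_s}{\alpha_i}.
\]
Since $\sum_i\alpha_i=1$, the right side tends to $\mathfrak h(b)$ as $s\to\infty$.

\underline{Cases (iii) and (iv).} We have $d_S\ge d_\tau$ by the Diaconis--Graham inequality \cite{Dia}. The generating function of inversions then gives
\[
\lambda_1=\frac1{N!}\sum_\sigma e^{-\theta|\sigma|}\le\frac1{N!}\prod_{j=1}^N\frac{1-e^{-j\theta}}{1-e^{-\theta}}.
\]
Hence $H_N\ge-\log\lambda_1\ge\log N!+N\log(1-e^{-\theta})$, which proves (iii).

For fixed $\theta$, put $D_N=\log N!-H_N$. We have just seen that $D_N=O(N)$, and clearly $D_2>0$. On each coset $(S_N\times S_M)\sigma$ of $S_{N+M}$, the kernel is the tensor product of the kernels on $S_N$ and $S_M$. Deleting the blocks between different cosets gives
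\[
H_{N+M}\le\log\tbinom{N+M}N+H_N+H_M,
\]
that is, $D_{N+M}\ge D_N+D_M$. By Fekete's lemma, $D_N/N$ has a positive finite limit.

\underline{Case (v).} Let $A$ contain each item independently with probability $p$, and let $\rho_A$ be the operator with kernel $\one\{\sigma=\pi\text{ on }A\}$. Then $\rho_\theta=\E\rho_A$, and $\rho_A$ has trace one and rank at most $N^{|A|}$. The law of $A$ has entropy at most $pN\log(e/p)$. Hence $H_N\le pN\log(eN/p)$.

For the lower bound, let $\rho^{(k)}$ be the mean of $\rho_A$ given $|A|=k$. Let $f$ be the number of fixed points of a uniform permutation, so that $\PP(f=j)\le1/j!$. The trace $\Tr\rho_A\rho_{A'}$ is the probability that this permutation fixes $A\cup A'$ pointwise. Therefore
\[
\binom Nk^2\Tr\big[(\rho^{(k)})^2\big]=\E\binom fk^2\le\frac1{k!}\sum_{j\ge0}\binom{k+j}k\frac1{j!}\le\frac{2^ke^2}{k!}.
\]
It follows that
\[
\Ent(\rho^{(k)})\ge-\log\Tr\big[(\rho^{(k)})^2\big]\ge k\log\frac{N^2}{2ek}-2.
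\]
We conclude by the concavity of $\Ent$, since $|A|/(pN)\to1$ in probability.

\underline{The corollary.} The formulas just proved give $H_N/\log N\to\infty$. In case (i), consider separately $bN\le\sqrt N$ and $bN>\sqrt N$. By \eqref{eq:embed} and \eqref{eq:V}, we have $V_\theta=O(H_N\log N)$, and Theorem \ref{t:cut} applies. In cases (iii) and (iv), applying (iii) to $\theta$ and $\theta/2$ gives $\Delta_\theta=O(N)$, so that $V_\theta=O(N\log N)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:mix}}

\begin{proof}
The covariance operator is $\rho=\int\rho_{b/N}\,\nu(db)$. Let $T_r(\rho)$ be the sum of its eigenvalues after the $r$ largest. This is the minimum of $\Tr(1-P)\rho$ over the projections $P$ of rank at most $r$, so it is concave in $\rho$.

Suppose that $\mathfrak h(b)>a$. Theorem \ref{t:SN}(ii) and the proof of Theorem \ref{t:cut} give $T_n(\rho_{b/N})\to1$. By Lemma \ref{l:curve}, concavity and Fatou's lemma, $\liminf\Er_n^*\ge\nu(\mathfrak h>a)$.

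For the converse, fix $b_0$ and $a'$ with $\mathfrak h(b_0)<a'<a$. Let $\theta_j=jb_0N^{-4}$ for $0\le j\le N^3$. Let $P$ project onto the span of all the eigenvectors of the operators $\rho_{\theta_j}$ whose eigenvalue is at least $e^{-a'N}$. Its rank satisfies $r\le(N^3+1)e^{a'N}=o(n)$.

By monotonicity, $H_N(\theta_j)\le N\mathfrak h(b_0)+o(N)$ and $V_{\theta_j}=O(N\log N)$, uniformly in $j$. Theorem \ref{t:spec} and Chebyshev's inequality then give $\max_j\Tr(1-P)\rho_{\theta_j}\to0$. To pass to intermediate values of $\theta$, we use \eqref{eq:deph}. With the trace and Hilbert--Schmidt norms, and since $|\Phi|\le N$,
\[
\|\rho_{\theta+h}-\rho_\theta\|_1\le2\,\E\|(U-1)\rho_\theta^{1/2}\|_2\le2N\sqrt{2h}.
\]
This is $O(1/N)$ for $h\le b_0N^{-4}$. Hence $T_r(\rho)\le\Tr(1-P)\rho\le\nu((b_0,\infty))+o(1)$. By Lemma \ref{l:curve},
\[
\Er_n\le T_r(\rho)+(1+\eta)r/n\le\nu((b_0,\infty))+o(1).
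\]
The function $\mathfrak h$ is nondecreasing, as a limit of nondecreasing functions. Letting $[0,b_0]$ increase to $\{\mathfrak h<a\}$, we obtain
\[
\limsup\Er_n\le\nu(\mathfrak h\ge a)=\nu(\mathfrak h>a).
\]
Since $\Er_n^*\le\Er_n$, both errors converge to this value.
\end{proof}

\end{document}
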